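\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Er}{\mathcal{E}_{\mathrm r}}
\newcommand{\Es}{\mathcal{E}_{\mathrm s}}
\newcommand{\dr}{\delta_{\mathrm r}}
\newcommand{\ds}{\delta_{\mathrm s}}
\newcommand{\zout}{z_{\mathrm{out}}}
\newcommand{\ul}{\underline{\lambda}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Price of Safety\\ in Linear Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shang, Colin, Barlier and Cherkaoui (2023) proposed \texttt{Safe-LinGapE} for finding a nearly optimal action in a linear bandit when every pull must respect an unknown linear constraint. Their main theorem says how much forced exploration is enough. We give a short, self-contained proof. It needs no gap-dependent sample complexity bound, no duality for optimal designs and no imported matrix concentration inequality. The smallest eigenvalue of the design is controlled by comparing matrix exponentials entry by entry. The theorem is false as printed, as a two-arm example shows. We prove its full conclusion under a corrected exploration condition with the same numerical constants.
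\end{abstract}

\section{Introduction}

In safe linear best-arm identification (BAI), an agent may scale down an arm before pulling it, and must keep an unknown linear safety signal above a threshold. The algorithm \texttt{Safe-LinGapE} of Shang et al.~\cite{shang} first pulls random arms at a level known to be safe. It then fixes a pessimistic level for each arm and runs \texttt{LinGapE}~\cite{xu} on the scaled arms. Proposition~6 and Theorem~7 of~\cite{shang} assert that the run is safe and that, after enough exploration, its output is $\varepsilon$-optimal.

Two steps of the original argument are expensive. The first is safety, which is obtained by a union bound over rounds. This calls for the sample complexity theorem of \texttt{LinGapE}, transferred to scaled arms through an equivalence of two design problems and their KKT conditions. The second is the exploration phase, which rests on matrix concentration.

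Both can be avoided. Since the levels are fixed once, a single event makes all pulls safe, however many there are. Since each pull changes the design matrix by a rank-one term, a change of basis turns the required matrix inequality into a comparison of nonnegative numbers.

\paragraph{Contributions.}
(i) We prove both results from first principles; the only outside tool beyond elementary linear algebra and probability is Ville's maximal inequality. (ii) We show that the printed exploration condition is insufficient, and correct it. (iii) The proof covers every sampling rule in~\cite{shang}, including the greedy one, and does not require the constraint to be active at the optimum.

\paragraph{Outline.}
Section~\ref{sec:related} credits earlier ideas and Section~\ref{sec:form} fixes the model. Section~\ref{sec:safe} gives the algorithm and the results, and Section~\ref{sec:ill} the counterexample. All proofs are in the appendices.

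\section{Related Work}\label{sec:related}

\paragraph{Best-arm identification.}
The correctness argument for gap-based stopping, and the idea of bounding an arm's count when it is pulled, come from Gabillon et al.~\cite{gabillon} and Xu et al.~\cite{xu}. R\'eda et al.~\cite{reda} give a unified treatment of such algorithms.

\paragraph{Bandits with constraints.}
Amani et al.~\cite{amani} study a two-phase method for regret minimization. We take two ideas from them: deducing safety from one confidence event, and comparing the optimum with a scaled copy that is certified safe. Other models of constrained pure exploration appear in~\cite{wang,camilleri,das}. We know of no analysis of \texttt{Safe-LinGapE} other than~\cite{shang}.

\paragraph{Random matrices.}
The inequality in Lemma~\ref{lem:design} is known. It is the rank-one lower tail of the matrix Chernoff bound, usually derived from the Golden--Thompson inequality~\cite{aw} or Lieb's concavity theorem~\cite{tropp}. Our proof uses neither. It combines the scalar size-bias argument~\cite{arratia} with a reduction to nonnegative off-diagonal entries, used by Katsnelson~\cite{kats} for the rank-one case of Stahl's theorem. Differential inequalities for trace exponentials appear in~\cite{mackey}, and Tropp~\cite{tropp25} applies the full theorem of Stahl to smallest eigenvalues.

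\section{Problem Formulation}\label{sec:form}

We write $\|x\|_A^2=x^\top Ax$, and $\preceq$ for the positive semidefinite order.

\subsection{Arms and rewards}

The arms $x_1,\dots,x_K$ span $\R^d$ and have norm at most $L$. At round $t$ the agent plays an action $a_t=\gamma x_k$, for an arm $k$ and a level $\gamma\in[0,1]$. It observes $r_t=a_t^\top\theta+\xi_t$, where $\|\theta\|\le D$. The noise is conditionally $R$-sub-Gaussian: given the past and $a_t$, the mean of $e^{s\xi_t}$ is at most $e^{s^2R^2/2}$ for all real $s$.

\subsection{Estimating the parameter}

For $\lambda>0$ let $A_t=\lambda I+\sum_{s\le t}a_sa_s^\top$ and $\hat\theta_t=A_t^{-1}\sum_{s\le t}r_sa_s$. Define
\begin{align*}
C_t(\delta)&=R\sqrt{\log\det(A_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda D,\\
\beta_t(\delta)&=R\sqrt{\max\{d,2\}\log\bigl((1+tL^2/\lambda)/\delta\bigr)}+\sqrt\lambda D .
\end{align*}
Since $A_t\preceq(\lambda+tL^2)I$, we have $C_t(\delta)\le\beta_t(\delta)$. These are the radii of~\cite{shang}, with the maximum added so that this inequality also holds for $d=1$. The proof of the following standard bound is recalled in Appendix~\ref{app:conf}.

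\begin{theorem}[Abbasi-Yadkori et al.~\cite{ay}]\label{thm:conf}
With probability at least $1-\delta$, we have $\|\hat\theta_t-\theta\|_{A_t}\le C_t(\delta)$ for all $t$.
\end{theorem}

\subsection{Safety constraints}

Fix $\eta_0<0$ and an unknown $\mu$ with $\|\mu\|\le D$. An action $a$ is \emph{safe} if $a^\top\mu\ge\eta_0$. Each pull also reveals $a_t^\top\mu+\xi'_t$. Here $\xi'_t$ is a centered Gaussian of variance at most $R^2$, independent of the past, of $a_t$ and of $\xi_t$. The largest safe level of arm $k$ is
\[
\gamma_k=f(x_k^\top\mu),\qquad\text{where}\quad f(s)=\frac{|\eta_0|}{\max\{|\eta_0|,-s\}}
\]
is positive and nondecreasing. The agent knows a level $g>0$ that is safe for all arms.

\paragraph{Learning objective.}
As in the statements of~\cite{shang}, the best safe action is an arm $x_\star$ at its largest safe level $\gamma_\star$. This amounts to assuming that some arm has nonnegative mean reward. Put
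\[
v=\gamma_\star x_\star^\top\theta\ge0,\qquad m=\max\{|\eta_0|,-x_\star^\top\mu\}=|\eta_0|/\gamma_\star .
\]
All pulls must be safe with probability at least $1-\ds$. The output must have mean reward at least $v-\varepsilon$ with probability at least $1-\dr$.

\section{Safe Best-Arm Identification}\label{sec:safe}

The algorithm takes an exploration length $T$, a tolerance $\varepsilon_0>0$, and error levels $\delta,\ds'\in(0,1)$. We abbreviate $C_t=C_t(\delta)$ and $\beta=\beta_T(\ds')$.

\subsection{Forced exploration}

For $T$ rounds the agent plays $gx_k$, with $k$ drawn uniformly and independently of the past. Let $\hat\mu$ be the ridge estimate built from the $T$ safety signals. The levels and the \emph{candidates} are then fixed for good:
\[
\hat\gamma_k=f\bigl(x_k^\top\hat\mu-\beta\|x_k\|_{A_T^{-1}}\bigr),\qquad z_k=\hat\gamma_kx_k .
\]

\subsection{Identification phase}

At time $t\ge T$, let $i$ maximize $z_i^\top\hat\theta_t$, and let $j$ attain
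\[
B_t=\max_j\Bigl\{(z_j-z_i)^\top\hat\theta_t+C_t\|z_j-z_i\|_{A_t^{-1}}\Bigr\}.
\]
This is the index of \texttt{LinGapE}, used in the proofs of~\cite{shang}; the pseudocode there omits the confidence term and reverses the difference. At the first time $\tau$ with $B_\tau\le\varepsilon_0$, the agent stops and returns $\zout=z_i$.

Otherwise put $y=z_j-z_i$. Let $n_l$ be the weighted count of arm $l$, in which an exploration pull has weight $g^2/\hat\gamma_l^2$ and a later pull has weight one. Thus $A_t=\lambda I+\sum_ln_lz_lz_l^\top$. The agent pulls $z_k$, chosen by one of three rules.
\begin{itemize}
\item[(G)] Minimize $y^\top(A_t+z_kz_k^\top)^{-1}y$ over $k$.
\item[(R)] Minimize $y^\top(A_t+\sum_l\nu_lz_lz_l^\top)^{-1}y$ over probability vectors $\nu$, and round to an arm with $\nu_k>0$. Any such rounding is allowed.
\item[(R$'$)] Fix $\alpha=\alpha(i,j)$ of least $\ell_1$ norm with $\sum_l\alpha_lz_l=y$, and minimize $n_k/|\alpha_k|$ over its support.
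\end{itemize}
The first two are stated in the body of~\cite{shang}. The third is the form of rounding analyzed in its appendix.

\subsection{Analysis}

The first result holds for any exploration length.

\begin{proposition}\label{prop:main}
Let $\ds'\le\ds$. Under each of the three rules:
\begin{enumerate}
\item[(i)] with probability at least $1-\ds$, all pulls and the output are safe;
\item[(ii)] with probability at least $1-\delta$,
\begin{equation}\label{eq:loss}
v-\zout^\top\theta\le(1-\hat\gamma_\star/\gamma_\star)\,v+\varepsilon_0;
\end{equation}
\item[(iii)] $\tau$ is bounded by a deterministic constant.
\end{enumerate}
\end{proposition}

Proposition~6 of~\cite{shang} assumes $\ds'\le(\ds-\delta)/((1-\delta)N)$, where $N\ge1$ is a sample complexity bound. That assumption implies ours. Inequality~\eqref{eq:loss} is the one reached in the proof there. The printed statement has $x_\star^\top\theta$ in place of $v$ on the right, which follows from~\eqref{eq:loss} whenever the candidate $z_\star$ is safe.

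The main theorem chooses $T$ so that the first term of~\eqref{eq:loss} is at most $\varepsilon/2$.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$, $\dr,\ds\in(0,1)$ and $\ds'\le\ds$. Let $\sigma$ be the smallest eigenvalue of $(g^2/K)\sum_kx_kx_k^\top$, and put
\[
\ul=\sigma-\sqrt{\frac{2g^2L^2\sigma}{T}\log\frac{2d}{\dr}} .
\]
Suppose that $\ul>0$ and
\begin{equation}\label{eq:T}
\frac{\sqrt T}{2\beta}\ \ge\ \Bigl(\frac{2v}{\varepsilon}-1\Bigr)\frac{\|x_\star\|}{m\sqrt{\ul}} .
\end{equation}
Run the algorithm with $\delta=\dr/2$ and $\varepsilon_0=\varepsilon/2$. Then it stops, all pulls and the output are safe with probability at least $1-\ds$, and
\[
\PP\bigl((\gamma_\star x_\star-\zout)^\top\theta\le\varepsilon\bigr)\ge(1-\dr/2)^2(1-\ds').
\]
The right side is at least $1-\dr$ once $\ds'\le\dr^2/4$.
\end{theorem}

Theorem~7 of~\cite{shang} does not specify $\ds'$, and the even split of $\varepsilon$ is taken from its proof. Both hypotheses on $T$ hold if
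\[
T\ge\max\Bigl\{\frac{8g^2L^2}{\sigma}\log\frac{2d}{\dr},\ \frac{32\beta^2v^2\|x_\star\|^2}{\sigma m^2\varepsilon^2}\Bigr\},
\]
because the first term forces $\ul\ge\sigma/2$. As $\beta^2=O(\log T)$, this is true for all large $T$.

\paragraph{Comparison with the printed condition.}
In place of~\eqref{eq:T}, Theorem~7 of~\cite{shang} has
\begin{equation}\label{eq:printed}
\frac{\sqrt T}{2\beta}\ge\Bigl(\frac{2\hat\gamma_\star x_\star^\top\theta}{\varepsilon}-1\Bigr)\frac{\|x_\star\|}{\lambda_0\,x_\star^\top\mu},
\qquad
\lambda_0=\sigma-\sqrt{\frac{2L^2\sigma}{g^2}\log\frac{2d}{\dr}} .
\end{equation}
With this hypothesis the theorem is false (Section~\ref{sec:ill}). We have made three corrections.
\begin{enumerate}
\item We replace $\lambda_0$ by $\sqrt{\ul}$. The number $\lambda_0$ is meant as a positive lower bound on $\lambda_{\min}(A_T)/T$, but it is always negative, since $\sigma\le L^2$ and $g\le1$. Our $\ul$ is at least as large, even after the missing $1/T$ is put under the root in $\lambda_0$. The outer square root is present in the appendix of~\cite{shang}.
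\item We replace $x_\star^\top\mu$ by $m$. This is only a change of sign when $\gamma_\star<1$, the one case treated in~\cite{shang}.
\item We replace $\hat\gamma_\star$ by $\gamma_\star$, so that the hypothesis no longer depends on the data.
\end{enumerate}

\section{Illustrations}\label{sec:ill}

Take $d=K=2$ and $c>0$, with $x_k=ce_k$, $\theta=e_1/c$ and $\mu=-e_1/c$. Set
\[
L=c,\quad D=1/c,\quad\lambda=c^2,\quad R=1,\quad\eta_0=-\tfrac12,\quad g=\tfrac15,\quad\varepsilon=\dr=\tfrac14 .
\]
Then $x_\star=x_1$ and $\gamma_\star=v=1/2$. The two candidates have mean rewards $\hat\gamma_1$ and $0$. So the output fails to be $\varepsilon$-optimal whenever $\hat\gamma_1<1/4$, whatever the second phase does.

\paragraph{The printed condition is insufficient.}
Let $T=1$ and let $\ds'$ be arbitrary. Then $\beta=1+\sqrt{2\log(2/\ds')}>2$ does not depend on $c$. Also $\lambda_0=c^2(1/50-\sqrt{\log16})<-c^2$, so the right side of~\eqref{eq:printed} is at most $7/c$. For $c=14\beta$, condition~\eqref{eq:printed} therefore holds on every run. With probability $1/2$ the exploration pull is on arm~2, and then $\hat\gamma_1=f(-\beta)=1/(2\beta)<1/4$. The error probability is at least $1/2>\dr$.

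\paragraph{The third correction is needed on its own.}
Fix $c=1$ and any $T$ with $\ul>0$, and let $\ds'\to0$. Then $\beta\to\infty$ and $\hat\gamma_1\to0$. With probability tending to one, the algorithm fails while $2\hat\gamma_1x_1^\top\theta/\varepsilon-1$ is negative. On that event,~\eqref{eq:T} would hold with $\hat\gamma_\star x_\star^\top\theta$ in place of $v$.

\section{Conclusion}

The guarantees of \texttt{Safe-LinGapE} follow from three events: the exploration design is well spread, the safety estimate is accurate, and the reward estimates are accurate. Each has a short direct proof, and the length of the second phase enters none of them. Like the original analysis, ours concerns levels that stay fixed after exploration.

\appendix

\section{The Confidence Ellipsoid}\label{app:conf}

We recall the proof of Theorem~\ref{thm:conf} from~\cite{ay}. Set $a_t=0$ after stopping, and let $S_t=\sum_{s\le t}\xi_sa_s$. By sub-Gaussianity, $\exp\bigl(q^\top S_t/R-\frac12q^\top(A_t-\lambda I)q\bigr)$ is a supermartingale for each $q\in\R^d$. So is its average over $q\sim\mathcal N(0,I/\lambda)$, which equals
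\[
\det(A_t/\lambda)^{-1/2}\exp\bigl(\|S_t\|_{A_t^{-1}}^2/(2R^2)\bigr).
\]
Ville's inequality says that a nonnegative supermartingale started at $1$ stays below $1/\delta$ with probability at least $1-\delta$. The theorem follows, because $\hat\theta_t-\theta=A_t^{-1}(S_t-\lambda\theta)$ gives $\|\hat\theta_t-\theta\|_{A_t}\le\|S_t\|_{A_t^{-1}}+\sqrt\lambda D$. \qed

\section{Proofs}

Define the events
\[
\Es=\{\|\hat\mu-\mu\|_{A_T}\le\beta\},\qquad
\Er=\{\|\hat\theta_t-\theta\|_{A_t}\le C_t\text{ for all }t\}.
\]
The uniform draws and safety noises are independent of all that precedes them. Revealing them in advance therefore leaves the reward noise conditionally sub-Gaussian. Theorem~\ref{thm:conf}, applied to each signal, gives
\begin{equation}\label{eq:events}
\PP(\Es\mid\text{draws})\ge1-\ds',\qquad
\PP(\Er\mid\text{draws and safety noises})\ge1-\delta .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:main}}

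(i) On $\Es$, Cauchy--Schwarz gives, for every $k$,
\begin{equation}\label{eq:sandwich}
x_k^\top\mu-2\beta\|x_k\|_{A_T^{-1}}\ \le\ x_k^\top\hat\mu-\beta\|x_k\|_{A_T^{-1}}\ \le\ x_k^\top\mu .
\end{equation}
Applying $f$ yields $\hat\gamma_k\le\gamma_k$, so all candidates are safe. The exploration pulls are always safe.

(ii) On $\Er$, the definition of $B_t$ gives
\begin{equation}\label{eq:cert}
(z_l-z_i)^\top\theta\le B_t\quad\text{for every }l.
\end{equation}
Take $l=\star$ and $t=\tau$, which is finite by (iii). Since $z_\star^\top\theta=(\hat\gamma_\star/\gamma_\star)v$, we obtain~\eqref{eq:loss}.

(iii) The choice of $i$ gives $y^\top\hat\theta_t\le0$. Before stopping we therefore have
\begin{equation}\label{eq:width}
\varepsilon_0<B_t\le C_t\|y\|_{A_t^{-1}} .
\end{equation}
Let $\kappa=1+L^2/\lambda$. By Lemma~\ref{lem:key} below, arm $k$ can be pulled only when $n_k\le4\kappa C_t^2/\varepsilon_0^2$. Each pull raises $n_k$ by one, and $C_s\le\beta_t(\delta)$ for $s\le t$. Hence every integer $t\in[T,\tau]$ satisfies
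\[
t\le T+K+4\kappa K\beta_t(\delta)^2/\varepsilon_0^2 .
\]
The right side is deterministic and $O(\log t)$, so $\tau$ is bounded. \qed

\subsection{Counting pulls}

\begin{lemma}\label{lem:key}
Under each rule, the selected arm satisfies $n_k\|y\|_{A_t^{-1}}^2\le4\kappa$.
\end{lemma}

\begin{proof}
Write $A=A_t$. Since $y=z_j-z_i$, every positive definite $Q$ satisfies
\begin{equation}\label{eq:two}
\|y\|_{Q^{-1}}^2\le2\max_l|z_l^\top Q^{-1}y| .
\end{equation}
Also $A\succeq n_kz_kz_k^\top$ gives $n_k\|z_k\|_{A^{-1}}^2\le1$. It thus suffices, for (G) and (R), to show that $\|y\|_{A^{-1}}\le2\sqrt\kappa\,\|z_k\|_{A^{-1}}$.

(G) By the Sherman--Morrison formula, $k$ maximizes $(z_k^\top A^{-1}y)^2/(1+\|z_k\|_{A^{-1}}^2)$. The denominators lie in $[1,\kappa]$, so~\eqref{eq:two} gives $\|y\|_{A^{-1}}^2\le2\sqrt\kappa\,|z_k^\top A^{-1}y|$. Apply Cauchy--Schwarz.

(R) Let $Q=A+\sum_l\nu_lz_lz_l^\top$, so that $A\preceq Q\preceq\kappa A$. The derivative of the objective in $\nu_l$ is $-(z_l^\top Q^{-1}y)^2$. As $\nu$ is optimal and $\nu_k>0$, arm $k$ attains the maximum in~\eqref{eq:two}. Hence
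\[
\|y\|_{A^{-1}}\le\sqrt\kappa\,\|y\|_{Q^{-1}}\le2\sqrt\kappa\,\|z_k\|_{Q^{-1}}\le2\sqrt\kappa\,\|z_k\|_{A^{-1}} .
\]

(R$'$) We may assume $n_k>0$. Then $|\alpha_l|/n_l\le|\alpha_k|/n_k$ on the support of $\alpha$. Cauchy--Schwarz on that support gives
\[
\|y\|_{A^{-1}}^4=\Bigl(\sum_l\alpha_lz_l^\top A^{-1}y\Bigr)^2
\le\sum_l\frac{\alpha_l^2}{n_l}\ \sum_ln_l(z_l^\top A^{-1}y)^2
\le\frac{|\alpha_k|\,\|\alpha\|_1}{n_k}\,\|y\|_{A^{-1}}^2 .
\]
Finally $|\alpha_k|\le\|\alpha\|_1\le2$, because $y=z_j-z_i$.
\end{proof}

\subsection{The exploration design}

\begin{lemma}\label{lem:design}
Let $u_1,\dots,u_T\in\R^d$ be i.i.d., with $\|u_t\|\le1$ and $\E\,u_tu_t^\top\succeq pI$ for some $p>0$. Put $G=\sum_tu_tu_t^\top$. For every $s\ge0$,
\[
\PP\bigl(\lambda_{\min}(G)\le(1-s)Tp\bigr)\le d\,e^{-Tps^2/2}.
\]
\end{lemma}

\begin{proof}
Write $u=u_T$ and $G=H+uu^\top$. Choose an orthonormal basis with $u=\|u\|e_1$, in which $e_2,\dots,e_d$ diagonalize the quadratic form $H$ on $e_1^\perp$. Off the diagonal, $H$ now vanishes outside its first row and column. Changing the signs of $e_2,\dots,e_d$ as needed makes these entries nonpositive. Since $uu^\top=\mathrm{diag}(\|u\|^2,0,\dots,0)$, for large $c$ we have, \emph{entry by entry},
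\[
0\ \le\ cI-s(H+I)\ \le\ cI-sG\ \le\ cI-sH .
\]
The exponential series preserves entrywise order between nonnegative matrices. So $e^{-s}e^{-sH}\le e^{-sG}\le e^{-sH}$ entrywise. This yields two inequalities that do not depend on the basis:
\[
u^\top e^{-sG}u\ge e^{-s}\,u^\top e^{-sH}u,\qquad\tr e^{-sH}\ge\tr e^{-sG}.
\]
Let $\varphi(s)=\E\tr e^{-sG}$. The $u_t$ are exchangeable and $u$ is independent of $H$, so
\[
-\varphi'(s)=T\,\E\,u^\top e^{-sG}u\ \ge\ Te^{-s}\,\E\,u^\top e^{-sH}u\ \ge\ Tpe^{-s}\,\E\tr e^{-sH}\ \ge\ Tp(1-s)\,\varphi(s).
\]
Integrating from $\varphi(0)=d$ gives $\varphi(s)\le d\,e^{-Tp(s-s^2/2)}$. On the event in the statement, $\tr e^{-sG}\ge e^{-s(1-s)Tp}$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Bounding the safety estimates: proof of Theorem~\ref{thm:main}}

Safety and termination are given by Proposition~\ref{prop:main}. Apply Lemma~\ref{lem:design} with
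\[
u_t=\frac{a_t}{gL},\qquad p=\frac{\sigma}{g^2L^2},\qquad s=\sqrt{\frac{2\log(2d/\dr)}{Tp}} .
\]
Since $(1-s)\sigma=\ul$, we get $A_T\succeq T\ul I$ with probability at least $1-\dr/2$. This event depends only on the draws. By~\eqref{eq:events}, it holds together with $\Es$ and $\Er$ with probability at least
\[
(1-\dr/2)^2(1-\ds')\ge1-\dr+\dr^2/4-\ds' .
\]
Suppose that all three hold, and put $w=2\beta\|x_\star\|/\sqrt{T\ul}$. By~\eqref{eq:sandwich},
\[
\hat\gamma_\star\ge f(x_\star^\top\mu-w)\ge\frac{|\eta_0|}{m+w}=\gamma_\star\,\frac{m}{m+w}.
\]
Condition~\eqref{eq:T} reads $w(2v/\varepsilon-1)\le m$, that is, $vw/(m+w)\le\varepsilon/2$. Inequality~\eqref{eq:loss}, which holds on $\Er$, now gives
\[
v-\zout^\top\theta\le\frac{vw}{m+w}+\frac\varepsilon2\le\varepsilon .
\]
This proves the theorem. \qed

\subsection{Sample complexity}

Nothing above uses a gap-dependent bound on $\tau$. Since the argument of~\cite{shang} passes through one, we show how to recover such a bound for rule (R$'$), following~\cite{xu}.

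Let $z_b$ be a best candidate. Put $\Delta_l=(z_b-z_l)^\top\theta$ for $l\ne b$, and $\Delta_b=\min_{l\ne b}\Delta_l$. Work on $\Er$ at a time $T\le t<\tau$, and let $W=C_t\|y\|_{A_t^{-1}}$. By~\eqref{eq:cert} and~\eqref{eq:width},
\[
(z_b-z_i)^\top\theta\le B_t\le W,\qquad(z_i-z_j)^\top\theta\le W-y^\top\hat\theta_t=2W-B_t .
\]
Adding gives $(z_b-z_j)^\top\theta\le2W$. As $i\ne j$, it follows that $W\ge\max\{\varepsilon_0,\Delta_i/2,\Delta_j/2\}$. The last case of Lemma~\ref{lem:key} showed that $n_kW^2\le|\alpha_k|\,\|\alpha\|_1C_t^2$. Applying this at the last pull of each arm and summing, we obtain, with probability at least $1-\delta$,
\[
\tau\le T+K+C_\tau^2\sum_{k=1}^K\max_{i\ne j}\frac{|\alpha_k(i,j)|\,\|\alpha(i,j)\|_1}{\max\{\varepsilon_0,\Delta_i/2,\Delta_j/2\}^2}.
\]
The denominator is at least the one in~\cite{xu}, since $(\varepsilon_0+\Delta)/3\le\max\{\varepsilon_0,\Delta/2\}$. The term $T$ is the extra cost of forced exploration.

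\end{document}
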